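# Approximation Fixpoint Theory beyond Normal Fuzzy Logic Programs: Nested Rules, Semilinear Theories, and Exact Well-Founded Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Kettmann, Heyninck and Strass showed that one approximator, in the sense of approximation fixpoint theory (AFT), yields both the well-founded model and the stable models of a normal fuzzy logic program. We extend this theorem, over every complete lattice, to programs that nest arbitrary antimonotone negations; the well-founded model is extended so that the closed world assumption does not act below negations. We then characterize the fuzzy theories whose stable models can be reconstructed by a symmetric approximator in a way that survives the addition of positive rules. Disjunction fails this test.

Our main result shows that, without this modularity requirement, disjunction and implication can be reconstructed too. Fix finitely many rational semilinear connectives on $[0,1]$, such as those of Łukasiewicz and Gödel. Every finite theory over them with rational constants translates in polynomial time into a normal fuzzy program whose stable models correspond one-to-one to those of the theory. On two copies of each atom, the well-founded fixpoint of this program gives the exact infimum and supremum of the atom over all stable models.

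## 1 Introduction

Fuzzy logic programs combine default negation with graded truth. Two of their central semantics are the approximate well-founded semantics [Loyer and Straccia, 2009] and the stable model semantics [Cornejo et al., 2018]. Kettmann et al. [2025, Theorems 4 and 7] proved that both arise from a single approximator $\mathcal T_P$ by the standard constructions of approximation fixpoint theory (AFT) [Denecker et al., 2000]. It follows that the well-founded model bounds every stable model, although the bounds can be far from tight.

That theorem concerns *normal* programs: heads are atoms, connectives are monotone, and one involutive negation is applied to atoms only. A sequel adds strong negation and non-involutive negations, but keeps default negation in front of literals [Kettmann et al., 2026]. Nested programs in the style of Lifschitz et al. [1999] were left as future work in the first paper. Stable models, however, are defined for arbitrary fuzzy formulas [Lee and Wang, 2014], where they capture fuzzy equilibrium logic [Schockaert et al., 2012].

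In this paper we ask how far the reconstruction extends. Some restriction is needed to make the question meaningful, since an unrestricted approximator could guess an interpretation and reject it if it is not stable. We consider two restrictions, modularity and polynomial size, and prove the following.

1. For nested programs over any complete lattice, with any antimonotone negations, one modular approximator yields both semantics (Theorem 3). The well-founded model is that of Loyer and Straccia, extended to nested bodies in Definition 3. The theorem of Kettmann et al. [2025] is the normal case.
2. A theory has a modular reconstruction by a symmetric approximator iff, for each interpretation $I$, the models of its reduct that lie below $I$ are closed under non-empty meets (Theorem 4).
3. Over $[0,1]$, with rational constants and a fixed finite set of rational semilinear connectives, *every* finite theory is reconstructed by $\mathcal T_P$ for a normal program $P$ computable in polynomial time (Theorem 11). All stable models, including the irrational ones, are preserved one-to-one. Moreover, the well-founded lower bound on one copy of each atom, and the upper bound on another, are *exact*.

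Unless the polynomial hierarchy collapses, the program $P$ in the third result cannot be taken over a fixed finite set of truth values and connectives. We know of no earlier translation with these properties. In AFT, disjunction has been treated with non-deterministic operators [Heyninck et al., 2024]. The closest translation into programs with atomic heads is the shift of Alviano and Peñaloza [2015], which requires head-cycle freeness.

The first two results have closer precedents. Nested negation is known to separate the usual AFT semantics from equilibrium logic [Charalambidis et al., 2026]. For stable models over $[0,1]$, it can be removed with fresh atoms [Alviano and Peñaloza, 2015; see also Janssen et al., 2012]. Cabalar et al. [2006] give a well-founded semantics for classical formulas. The condition in Theorem 4 is a lattice version of the closure under here-intersection of Eiter et al. [2004]. The tools behind Theorem 11 are credited where they are used.

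Section 2 collects the background. Section 3 defines the approximator for nested programs, and Section 4 identifies its fixpoints. Section 5 determines the limit of modular reconstruction. Section 6 proves the main result, and Section 7 concludes.

## 2 Background

### 2.1 Approximation Fixpoint Theory

Let $O$ be a monotone operator on a complete lattice $K$. Its *pre-fixpoints*, the elements $x$ with $O(x)\le x$, are closed under meets. The least of them is the least fixpoint $\mathit{lfp}(O)$.

The *precision order* on $K^2$ is given by $(x,y)\le_p(x',y')$ iff $x\le x'$ and $y'\le y$; its join is written $\oplus$. A *symmetric approximator on $K$* is an operator $\mathcal A$ on $K^2$ such that $\mathcal A(x,y)_1$ is monotone in $x$ and antimonotone in $y$, and $\mathcal A(x,y)_2=\mathcal A(y,x)_1$. We use only symmetric approximators and specify only their first components. The *stable approximator*
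$$\mathcal A^{st}(x,y)=\big(\mathit{lfp}(\mathcal A(\cdot,y)_1),\ \mathit{lfp}(\mathcal A(\cdot,x)_1)\big)$$
is $\le_p$-monotone. Its fixpoints are the *stable fixpoints* of $\mathcal A$, and each of them is a fixpoint of $\mathcal A$. The $\le_p$-least one is the *well-founded fixpoint*; its first component lies below its second [Denecker et al., 2000].

We call $x$ an *exact stable fixpoint* if $(x,x)$ is a stable fixpoint. These elements form an antichain, because $x\le y$ gives $y=\mathit{lfp}(\mathcal A(\cdot,y)_1)\le\mathit{lfp}(\mathcal A(\cdot,x)_1)=x$.

### 2.2 Fuzzy Theories and Logic Programs

Let $V$ be a complete lattice of truth values and $\Pi$ a finite non-empty set of atoms. *Interpretations* form the complete lattice $\mathcal I=V^\Pi$, with least element $\mathbf 0$. Formulas are built from atoms, constants and connectives. Each connective has a truth function $V^k\to V$, denoted by the same symbol, and $\hat I(\varphi)$ is the value of $\varphi$ under $I$. Some unary antimonotone connectives are designated as *negations* and written $\neg$. On $[0,1]$ we reserve ${\sim}$ for the standard negation $1-x$.

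A *theory* $\Gamma$ is a finite set of weighted formulas $(\varphi,\vartheta)$ with $\vartheta\in V$. An interpretation $I$ is a *model* if $\vartheta\le\hat I(\varphi)$ for each of them. Following Lee and Wang [2014], the *reduct* $\Gamma^I$ replaces each $\varphi$ by $\varphi^I$. Atoms and constants are unchanged, and
$$(\neg\varphi)^I=\hat I(\neg\varphi),\qquad f(\varphi_1,\dots,\varphi_k)^I=f(\varphi_1^I,\dots,\varphi_k^I)\wedge\hat I(f(\varphi_1,\dots,\varphi_k))$$
for negations $\neg$ and all other connectives $f$. Put
$$M_\Gamma(I)=\{J\le I\mid J\text{ is a model of }\Gamma^I\}.$$
For $J\le I$ we have $\hat J(\varphi^I)\le\hat I(\varphi)=\hat I(\varphi^I)$. So $M_\Gamma(I)$ contains $I$ if $I$ is a model, and is empty otherwise. We call $I$ a *stable model* if $M_\Gamma(I)=\{I\}$.

A *rule* $p\overset{\vartheta}{\leftarrow}_i\mathcal B$ is a weighted formula $(p\leftarrow_i\mathcal B,\vartheta)$, where $p$ is an atom and $\leftarrow_i$ has a monotone adjoint $\wedge_i$. This means that $\vartheta\wedge_i x\le z$ iff $\vartheta\le(z\leftarrow_i x)$. A plain rule $p\leftarrow\mathcal B$ has weight $1$ and an arrow with $1\wedge_i x=x$. Gödel's arrow on $[0,1]$ qualifies, and so does, on any lattice, the arrow with value $1$ for $x\le z$ and $0$ otherwise.

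A rule is *nested* if its body uses only monotone connectives and negations. A nested rule is *normal* if negations apply to atoms only, and *positive* if there are none. *Programs* are finite sets of rules and are named accordingly. For normal $P$, the approximator of Kettmann et al. [2025] is
$$\mathcal T_P(L,U)_1(p)=\bigvee\big\{\vartheta\wedge_i\widehat{(L,U)}(\mathcal B)\ \big|\ p\overset{\vartheta}{\leftarrow}_i\mathcal B\in P\big\},$$
where $\widehat{(L,U)}$ reads unnegated atoms in $L$ and negated atoms in $U$. For positive $P$ we write $T_P(L)$ instead.

We will use *splitting* [Vennekens et al., 2006; Kettmann et al., 2025, Section 6.2]. Let $P=P_1\cup P_2$ be normal, and let $\Pi_1$ contain all atoms of $P_1$ and no head of $P_2$. Then restriction to $\Pi_1$ maps the stable fixpoints of $\mathcal T_P$ to stable fixpoints of $\mathcal T_{P_1}$, and the well-founded fixpoint to the well-founded fixpoint. Moreover, $I$ is a stable model of $P$ iff $I|_{\Pi_1}$ is one of $P_1$ and the rest of $I$ is one of $P_2$ with the values $I|_{\Pi_1}$ substituted.

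## 3 An Approximator for Nested Programs

Nested negation forces us to leave the lattice $\mathcal I$.

**Example 1.** Over $[0,1]$, every interpretation of $p$ is a stable model of $\{p\leftarrow{\sim}{\sim}p\}$. These models do not form an antichain, so they are not the exact stable fixpoints of any approximator on $\mathcal I$. ◇

We therefore distinguish three kinds of occurrences of an atom: below no negation, below an odd number of negations, and below a positive even number.

**Definition 1.** For $X,Y,Z\in\mathcal I$, evaluate nested bodies by
$$[c]_{X,Y,Z}=c,\qquad[p]_{X,Y,Z}=X(p),\qquad[\neg\varphi]_{X,Y,Z}=\neg[\varphi]_{Y,Z,Y},$$
and by applying monotone connectives to the values of their arguments. For a nested program $P$, let
$$F_P(X,Y,Z)(p)=\bigvee\big\{\vartheta\wedge_i[\mathcal B]_{X,Y,Z}\ \big|\ p\overset{\vartheta}{\leftarrow}_i\mathcal B\in P\big\},$$
$$\mathcal R_P(L,U)=\big(\mathit{lfp}(F_P(\cdot,U,L)),\ \mathit{lfp}(F_P(\cdot,L,U))\big).$$

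The least fixpoints exist by the first part of the next lemma.

**Lemma 1.** *Let $P$ be a nested program.*

1. *$[\mathcal B]_{X,Y,Z}$ and $F_P(X,Y,Z)$ are monotone in $X$ and $Z$, and antimonotone in $Y$.*
2. *$I$ is a model of $P$ iff $F_P(I,I,I)\le I$. In that case $M_P(I)=\{J\le I\mid F_P(J,I,I)\le J\}$.*

*Proof.* Part 1 follows by induction on formulas. In the case of negation, $[\varphi]_{Y,Z,Y}$ is monotone in $Y$ and antimonotone in $Z$, and $\neg$ reverses both.

For part 2, note that $[\varphi]_{I,I,I}=\hat I(\varphi)$. For $J\le I$, induction gives $\hat J(\varphi^I)=[\varphi]_{J,I,I}$, since by part 1 the meets introduced by the reduct are redundant. Both claims now follow from adjointness. □

Let $\mathcal I^{op}$ be $\mathcal I$ with the order reversed.

**Definition 2 (Approximator).** For a nested program $P$, define $\mathcal N_P$ on $\mathcal I\times\mathcal I^{op}$ by
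$$\mathcal N_P\big((L,G),(U,H)\big)_1=\big(F_P(L,U,H),\ U\big).$$
For $(L,U)\in\mathcal I^2$, put $\iota(L,U)=((L,U),(U,L))$.

**Proposition 2.** *$\mathcal N_P$ is an approximator, and $\iota$ is a $\le_p$-isomorphism from the fixpoints of $\mathcal R_P$ onto the stable fixpoints of $\mathcal N_P$. If $P$ is normal, then $\mathcal R_P=\mathcal T_P^{st}$.*

*Proof.* Raising $(U,H)$ in $\mathcal I\times\mathcal I^{op}$ raises $U$ and lowers $H$ in $\mathcal I$. This lowers $F_P(L,U,H)$ in $\mathcal I$ and lowers $U$ in $\mathcal I^{op}$. Monotonicity in $(L,G)$ also follows from Lemma 1.

The pair $((L,G),(U,H))$ is a stable fixpoint iff
$$G=U,\quad H=L,\quad L=\mathit{lfp}(F_P(\cdot,U,H)),\quad U=\mathit{lfp}(F_P(\cdot,L,G)).$$
Equivalently, it is $\iota(L,U)$ for a fixpoint $(L,U)$ of $\mathcal R_P$. The map $\iota$ preserves and reflects $\le_p$. Finally, for normal $P$ the value $F_P(X,Y,Z)$ is $\mathcal T_P(X,Y)_1$, whatever $Z$ is. □

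## 4 Well-Founded and Stable Model Semantics

Loyer and Straccia [2009] combine an interval-valued consequence operator $\mathcal S_P$ with a closed world operator $s_P$. We write both on pairs of interpretations and extend them to nested bodies.

**Definition 3.** For a nested program $P$, let
$$\mathcal S_P(L,U)=\big(F_P(L,U,L),F_P(U,L,U)\big),\qquad s_P(L,U)=\big(\mathbf 0,\ \mathit{lfp}(Y\mapsto F_P(U\wedge Y,L,U))\big).$$
The operator $\mathcal{AW}_P(L,U)=\mathcal S_P(L,U)\oplus s_P(L,U)$ is $\le_p$-monotone by Lemma 1. Its least fixpoint is the *approximate well-founded model* of $P$.

For normal programs this is the original definition, as recalled by Kettmann et al. [2025, Section 4]. For nested programs it contains one decision: the assumption $Y$ is not inserted below negations. Inserting it there would make $p$ false in Example 1, and the result would no longer bound the stable models.

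**Theorem 3.** *Let $P$ be a nested program over any complete lattice, with approximate well-founded model $(L^*,U^*)$.*

1. *$\mathit{lfp}(\mathcal R_P)=(L^*,U^*)$, and hence $\mathit{lfp}(\mathcal N_P^{st})=\iota(L^*,U^*)$.*
2. *$I$ is a stable model of $P$ iff $\mathcal R_P(I,I)=(I,I)$. Hence the exact stable fixpoints of $\mathcal N_P$ are precisely the elements $(I,I)\in\mathcal I\times\mathcal I^{op}$ with $I$ a stable model.*

*Proof.* (1) For a pair $(L,U)$, let $Y_0=s_P(L,U)_2$ and $Y_1=\mathcal R_P(L,U)_2$. Comparing the two defining operators gives $Y_0\le Y_1$. Also $Y_0=F_P(U\wedge Y_0,L,U)\le F_P(U,L,U)$, so
$$\mathcal{AW}_P(L,U)=(F_P(L,U,L),Y_0).$$
If $Y_0\le U$, then $Y_0$ is a fixpoint of $F_P(\cdot,L,U)$, and so $Y_0=Y_1$.

Suppose $(L,U)$ is a fixpoint of $\mathcal R_P$. Then $F_P(L,U,L)=L$ and $Y_0\le Y_1=U$, whence $Y_0=U$. So $(L,U)$ is a fixpoint of $\mathcal{AW}_P$. This gives $(L^*,U^*)\le_p\mathit{lfp}(\mathcal R_P)$.

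Suppose $(L,U)$ is a fixpoint of $\mathcal{AW}_P$. Then $L$ is a fixpoint of $F_P(\cdot,U,L)$, so $\mathcal R_P(L,U)_1\le L$. Moreover $U=Y_0\le Y_1$. Thus $(L,U)$ is a $\le_p$-pre-fixpoint of $\mathcal R_P$, which gives the reverse inequality.

(2) By Lemma 1, $I$ is stable iff it is a pre-fixpoint of $F_P(\cdot,I,I)$ with no other pre-fixpoint below it. This says that $I=\mathit{lfp}(F_P(\cdot,I,I))$.

The statements about $\mathcal N_P$ follow from Proposition 2. □

## 5 The Limit of Modular Reconstruction

Adding a positive program $Q$ to $P$ changes $\mathcal N_P$ only by a join with $T_Q$. We now determine which theories admit an approximator with this behaviour, allowing any auxiliary lattice.

**Definition 4.** Let $K$ be a complete lattice and $\mathcal A$ a symmetric approximator on $\mathcal I\times K$. For a positive program $Q$ over $\Pi$, put
$$(\mathcal A+Q)((X,z),b)_1=\mathcal A((X,z),b)_1\vee(T_Q(X),0_K).$$
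We call $\mathcal A$ a *modular reconstruction* of $\Gamma$ if, for every such $Q$, the first components of the exact stable fixpoints of $\mathcal A+Q$ are precisely the stable models of $\Gamma\cup Q$. Here $Q$ may use arbitrary monotone connectives.

**Theorem 4.** *A theory $\Gamma$ over a complete lattice has a modular reconstruction iff every set $M_\Gamma(I)$ is closed under non-empty meets.*

*Proof.* "Only if": Suppose that $\emptyset\ne S\subseteq M_\Gamma(I)$ and $J_0=\bigwedge S\notin M_\Gamma(I)$. Then $I\in M_\Gamma(I)$ and $J_0\ne I$, so we may assume $I\notin S$.

For $J\le I$, consider the monotone operator that sends $X$ to $J$ if $X\le J$, and to $I$ otherwise. It equals $T_{Q_J}$ for a positive program $Q_J$ with one connective per atom. Its pre-fixpoints below $I$ are $J$ and $I$. Hence $I$ is a stable model of $\Gamma\cup Q_{J_0}$, but not of $\Gamma\cup Q_J$ for $J\in S$.

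Choose an exact stable fixpoint $(I,z_0)$ of $\mathcal A+Q_{J_0}$, and let $O=\mathcal A(\cdot,(I,z_0))_1$. Call $(X,z)$ *$J$-closed* if it is a pre-fixpoint of $O$ and $T_{Q_J}(X)\le X$. Then $(I,z_0)$ is the least $J_0$-closed element.

For $J\in S$, the element $(I,z_0)$ is $J$-closed but not the least such element. So there is a $J$-closed $(X,z_J)<(I,z_0)$, and $X\in\{J,I\}$. If $X=I$, this element would also be $J_0$-closed, which is impossible. Thus $(J,z_J)$ is a pre-fixpoint of $O$ for each $J\in S$. The meet of these elements is $J_0$-closed and has first component $J_0$. This gives $I\le J_0$, a contradiction.

"If": For a model $I$, let $\mathit{cl}_I(X)=\bigwedge\{J\in M_\Gamma(I)\mid X\wedge I\le J\}$. This operator is monotone. By the hypothesis, its pre-fixpoints below $I$ are exactly the members of $M_\Gamma(I)$. Take $K=\mathcal I^{op}\times\{0,1\}$ and
$$\mathcal A\big((L,G,d),(U,H,e)\big)_1=\Big(\bigvee\{\mathit{cl}_I(L)\mid I\text{ a model},\ U\le I\le H\},\ U,\ \kappa\Big),$$
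where $\kappa=1$ iff $e=0$ and the interval $[U,H]$ contains a non-model. Raising $(U,H,e)$ shrinks this interval, so $\mathcal A$ is an approximator.

Now $(I,H,e)$ is an exact stable fixpoint of $\mathcal A+Q$ iff three conditions hold, one per component. The second says $H=I$. The third then says that $e=0$ and $I$ is a model of $\Gamma$. The first then says that $I$ is the least common pre-fixpoint of $\mathit{cl}_I$ and $T_Q$, that is, $M_\Gamma(I)\cap M_Q(I)=\{I\}$. □

**Example 2.** Let $\Gamma=\{(p\vee q,1)\}$ over $[0,1]$, and let $I=(1,1)$. Then $M_\Gamma(I)$ contains $(1,0)$ and $(0,1)$, but not $(0,0)$. So a single disjunction has no modular reconstruction. ◇

## 6 Reconstructing Semilinear Theories

From now on $V=[0,1]$, $n=|\Pi|$, and interpretations are points of $[0,1]^n$. A connective is *semilinear* if its domain is partitioned into finitely many pieces, each given by strict and non-strict rational linear inequalities, on each of which it is affine with rational coefficients. Continuity is not required. The conjunctions, disjunctions, implications and negations of Łukasiewicz and Gödel are all semilinear.

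We fix a finite family $\mathcal F$ of semilinear connectives. The input is a theory $\Gamma$ over $\mathcal F$, together with $\Pi$; its constants and weights are rationals in binary. The following five monotone connectives are called *basic*:
$$x\wedge y,\quad x\vee y,\quad x\wedge_{\text{Ł}}y=\max(0,x+y-1),\quad x\vee_{\text{Ł}}y=\min(1,x+y),\quad\mathrm{av}(x,y)=\tfrac{x+y}2 .$$
A *basic program* is a normal program of plain rules that uses only these connectives, rational constants and ${\sim}$.

The plan is as follows. Every interpretation has a short rational representative that is stable iff the interpretation is. A search program has one stable model for each code of a stable representative, and one further model. A generator proposes a real interpretation, and a test accepts it iff the search has selected its code. The order of the codes makes the well-founded bounds exact.

We use three standard facts. Polynomial-time algorithms can be turned into Boolean circuits in polynomial time. Solvability of rational systems of strict and non-strict linear inequalities is decidable in polynomial time [Schrijver, 1986]. For the third, let $\mathbb Q_D$ be the set of fractions in $[0,1]$ with denominator at most $D$. Its distinct members differ by at least $D^{-2}$. The nearest members $\lfloor x\rfloor_D\le x\le\lceil x\rceil_D$ of a rational $x\in[0,1]$ can be found in polynomial time by continued fractions [Grötschel et al., 1988, Section 5.1]. For $x<0$ we put $\lceil x\rceil_D=0$.

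### 6.1 The Geometry of Stable Models

Write $I\equiv_N I'$ if $a\cdot(1,I)$ and $a\cdot(1,I')$ have the same sign (negative, zero or positive) for all $a\in\mathbb Z^{n+1}$ with $\|a\|_1\le N$. For a *literal* $\lambda$, that is, $p$ or ${\sim}p$ with $p\in\Pi$, put
$$\ell_\lambda=\inf\{\hat I(\lambda)\mid I\text{ is a stable model of }\Gamma\}.$$
Infima and suprema are taken in $[0,1]$, so $\inf\emptyset=1$ and $\sup\emptyset=0$.

**Lemma 5.** *Given $\Gamma$ and a rational $I$, deciding that $I$ is not stable is in NP. Moreover, one can compute from $\Gamma$ in polynomial time an integer $D\ge2$, in binary, such that*

1. *if $I\equiv_{2D}I'$, then $I$ is stable iff $I'$ is;*
2. *$\ell_\lambda\in\mathbb Q_D$ for every literal $\lambda$.*

*Proof.* $I$ fails to be stable iff it violates a weighted formula, or some model $J\le I$ of $\Gamma^I$ has $J(p)<I(p)$ for some $p$. Introduce real variables $z$ for $J$ and for all intermediate values in the evaluation of $\Gamma$ under $I$ and of $\Gamma^I$ under $J$. A *choice* fixes an affine piece for each application of a connective or a meet, and fixes either the violated formula or the atom $p$.

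Under a choice, the condition becomes a system $E(1,I)+Bz\mathrel{\unrhd}0$, with $\ge$ or $>$ in each row, and this system is computable in polynomial time. After clearing denominators, it has at most $s$ rows and integer entries of absolute value at most $2^s$, where $s$ is a fixed polynomial in the size of the input. So $I$ is not stable iff the system of some choice is solvable in $z$. Guessing the choice gives membership in NP.

By Motzkin's transposition theorem [Schrijver, 1986], the system is solvable iff every $y\ge0$ with $y^\top B=0$ satisfies $y^\top E(1,I)\ge0$, strictly so if $y$ is non-zero on a strict row. It suffices to test the extreme rays of this cone of vectors $y$. By Cramer's rule they have integer generators with entries at most $s!\,2^{s^2}$. Hence stability is invariant under $\equiv_N$ for $N=(n+1)\,s\,2^s\,s!\,2^{s^2}$. Put $D=N^n$; part 1 follows.

The stable models thus form a finite union of $\equiv_N$-classes. The closure of such a class is a polytope in $[0,1]^n$, defined by integer inequalities of $1$-norm at most $N$. The infimum of a literal on the class is its value at a vertex. By Cramer's rule, the coordinates of a vertex have a denominator at most $N^n$. As $1\in\mathbb Q_D$, part 2 also holds when there is no stable model. □

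### 6.2 Rounding with Positive Programs

The least fixpoint of a monotone map can search an exponentially long chain [Etessami et al., 2020]. We need such a search with the five basic connectives and with exact behaviour on all real inputs. The proof combines piecewise linear extraction of binary digits, familiar from Daskalakis et al. [2009], with double-rail logic. It obtains monotonicity by perturbing a monotone map, in the spirit of Smale [1976].

**Lemma 6.** *Given $D$ in binary and a Boolean circuit deciding a set $Z\subseteq\mathbb Q_D$ with $1\in Z$, one can construct in polynomial time a positive basic program $\mathit{Up}_Z(y,z)$ with the following property. The atom $y$ heads no rule, and for every value of $y$ in $[0,1]$, the least model assigns to $z$ the least member of $Z$ that is at least $y$.*

*Proof.* *Step 1: a function with zero set $Z$.* We construct a straight-line program for a function $g\colon[0,1]\to[0,\infty)$ with $g^{-1}(0)=Z$. It starts from the input $x$ and the constant $1$, and has gates $v+w$, $-v$ and $\max(v,w)$. These gates also express minima, absolute values and, by doubling, multiplication by a fixed integer.

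Take the least $k$ with $2^{-k}<D^{-2}$. Put $x_0=x$ and, for $1\le i\le k$,
$$b_i=\max\big(0,\min(1,\,1+D(2x_{i-1}-1))\big),\qquad x_i=2x_{i-1}-b_i .$$
Suppose $x\in\mathbb Q_D$ has denominator $q$. Inductively, $x_{i-1}$ is a multiple of $1/q$ in $[0,1]$. So either $2x_{i-1}-1\ge0$ and $b_i=1$, or $2x_{i-1}-1\le-1/D$ and $b_i=0$. In both cases $x_i$ is again such a multiple. With $\beta=\sum_i2^{-i}b_i$ we get $x=\beta+2^{-k}x_k$, and hence $x=\lceil\beta\rceil_D$.

Take a Boolean circuit that computes, from bits $b_1,\dots,b_k$, the binary digits $u_j$ and $q_j$ of the numerator and denominator of $\lceil\beta\rceil_D$, and a bit $o$ telling whether this fraction is in $Z$. Evaluate it with $\min$, $\max$ and $1-v$, so that its values always stay in $[0,1]$. Define
$$g(x)=\sum_i\min(b_i,1-b_i)+(1-o)+\Big|\sum_j2^j\big(\min(q_j,x)-u_j\big)\Big| .$$
All three terms are non-negative, and they vanish for $x\in Z$. Conversely, let $g(x)=0$. The first term shows that all $b_i$ are bits, so the Boolean circuit is evaluated correctly. The second shows that $\lceil\beta\rceil_D\in Z$, and the third that $x=\lceil\beta\rceil_D$.

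*Step 2: making the computation monotone.* Give $x$ and $1$ the index $0$, and number the gates $1,\dots,s$. A value $v$ of index $i$ satisfies $|v|\le2^i$. So for $i\le j\le s$ the numbers
$$r_j^\pm(v)=\tfrac14+\tfrac x2\pm2^{-j-2}v$$
lie in $[0,1]$. They are computed from $x$ by basic connectives:
$$\begin{aligned}
r_0^+(1)&=\mathrm{av}(x,1), & r_0^-(1)&=\mathrm{av}(x,0),\\
r_0^+(x)&=\mathrm{av}(x,\mathrm{av}(x,1)), & r_0^-(x)&=\mathrm{av}(0,\mathrm{av}(x,1)),\\
r_{j+1}^\pm(v)&=\mathrm{av}\big(r_j^\pm(v),\mathrm{av}(x,\tfrac12)\big), & r_{j+1}^\pm(v+w)&=\mathrm{av}\big(r_j^\pm(v),r_j^\pm(w)\big),\\
r_j^+(\max(v,w))&=r_j^+(v)\vee r_j^+(w), & r_j^-(\max(v,w))&=r_j^-(v)\wedge r_j^-(w),
\end{aligned}$$
and $r_j^\pm(-v)=r_j^\mp(v)$. Let $r=r_s^+(g)\wedge_{\text{Ł}}\frac34=\frac x2+2^{-s-2}g(x)$. We obtain a circuit of $O(s^2)$ basic gates for
$$h(x)=r\vee_{\text{Ł}}r=\min\big(1,\ x+2^{-s-1}g(x)\big).$$
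Since $1\in Z$, we have $h(x)\le x$ iff $x\in Z$.

*Step 3: the program.* Take one fresh atom and one rule for each gate of this circuit, with $z$ as its input. Add $z\leftarrow y$ and $z\leftarrow z'$, where $z'$ is the output atom. By monotonicity, in every model each gate atom is at least the true value of its gate. So every model has $z\ge y$ and $z\ge h(z)$, whence $z\in Z$. Conversely, every $z\in Z$ with $z\ge y$ extends to a model by the true gate values. □

### 6.3 Testing Real Interpretations

A *sign circuit* is a straight-line program over the reals with inputs in $[0,1]$, the constant $1$, and gates $v+w$, $-v$ and $\mathrm{sel}(v,w)$. The last returns $w$ if $v>0$, and $0$ otherwise. With polynomially many gates, sign circuits can compare reals, simulate Boolean circuits, multiply a real by an integer given by its bits, and compute binary digits of a bounded quotient by long division.

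**Lemma 7.** *For a sign circuit $C$ with output in $\{0,1\}$, one can construct in polynomial time a basic program $\mathit{Test}_C$ whose input atoms head no rule. For all values of these atoms, it has exactly one stable model if $C$ outputs $0$, and none if $C$ outputs $1$.*

*Proof.* If $C$ has $s$ gates, then all its values satisfy $|v|\le2^s$. We represent $v$ by an atom $e_v$ of value $\frac12+2^{-s-1}v$, and add the rule
$$b_v\leftarrow b_v\vee_{\text{Ł}}(e_v\wedge_{\text{Ł}}\tfrac12),$$
a variant of the usual rule for making an atom Boolean. Its least solution is $1$ if $v>0$, and $0$ otherwise. The atom representing a value has one rule, whose body is

- $\frac12\vee_{\text{Ł}}x'$ for an input or constant $x$, where $x'$ is $x$ averaged $s+1$ times with $0$;
- ${\sim}e_v$ for $-v$;
- $r\vee_{\text{Ł}}r$ with $r=\mathrm{av}(e_v,e_w)\wedge_{\text{Ł}}\frac34$ for $v+w$;
- $(b_v\wedge e_w)\vee({\sim}b_v\wedge\frac12)$ for $\mathrm{sel}(v,w)$.

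By splitting atom by atom, these rules have a unique stable model, and it has the intended values. For the output $v$, add $f\leftarrow b_v\wedge(f\vee_{\text{Ł}}{\sim}f)$ with $f$ fresh. If $b_v=0$, the only stable value of $f$ is $0$. If $b_v=1$, the reduct for a value $f<1$ has least solution $1$, and the reduct for $f=1$ has least solution $0$. Then no value is stable. □

The next lemma is the rounding procedure of Frank and Tardos [1987]. We include the proof to show that it runs on real inputs in a sign circuit. Fournier and Koiran [2000] likewise use point location to reduce additive real problems to Boolean ones.

**Lemma 8.** *Given $n$ and $N\ge2$, one can construct in time polynomial in $n$ and $\log N$ a sign circuit that maps each $I\in[0,1]^n$ to a bit string $w(I)$ of fixed length. This string encodes a rational point $I_{w(I)}\in[0,1]^n$ with $I_{w(I)}\equiv_NI$.*

*Proof.* We use the following result of Lenstra et al. [1982, Proposition 1.39]. Given $\alpha\in\mathbb Q^d$ and a rational $\varepsilon\in(0,1)$, one can find in polynomial time $v\in\mathbb Z^d$ and an integer $q$ with $1\le q\le2^{d(d+1)/4}\varepsilon^{-d}$ and $\|q\alpha-v\|_\infty\le\varepsilon$.

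Put $d=n+1$, $\varepsilon=1/(4N)$, $\bar q=2^{d^2}\varepsilon^{-d}$ and $x_1=(1,I)$. For $i=1,\dots,d$, let $\mu_i=\|x_i\|_\infty$. If $\mu_i=0$, put $q_i=1$ and $v_i=0$. Otherwise, compute by long division a dyadic vector $\alpha$ within $\varepsilon/\bar q$ of $x_i/\mu_i$. Apply the cited algorithm to obtain $q_i\le\bar q$ and $v_i$ with
$$\|q_ix_i/\mu_i-v_i\|_\infty\le1/(2N).$$
In both cases put $x_{i+1}=q_ix_i-\mu_iv_i$. A sign circuit of polynomial size can perform all these steps.

Wherever $x_i/\mu_i$ has an entry $0$ or $\pm1$, the corresponding entry of $q_ix_i/\mu_i-v_i$ is an integer of absolute value below $1$, and hence zero. So the support of $x_i$ shrinks strictly until it is empty, and $x_{d+1}=0$.

For an integer vector $a$ with $\|a\|_1\le N$ we have
$$q_i\,(a\cdot x_i)=\mu_i\,(a\cdot v_i)+a\cdot x_{i+1},\qquad|a\cdot x_{i+1}|\le\mu_i/2 .$$
So $a\cdot x_1$ has the sign of the first non-zero integer among $a\cdot v_1,\dots,a\cdot v_d$, and is zero if there is none. Since $|a\cdot v_i|\le N\bar q$, the same holds for $a\cdot v$, where $v=\sum_i(2N\bar q)^{d-i}v_i$. Taking for $a$ the unit vectors and their differences shows that $v$ is a positive multiple of $(1,I')$ for some $I'\in[0,1]^n$. Output the entries of $v$, padded to a fixed length. □

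### 6.4 Searching for Stable Representatives

Take $D$ from Lemma 5, and let $m'$ be the output length in Lemma 8 for $N=2D$. Let $k$ be least with $2^{1-k}<D^{-2}$, and put $m=k+m'$ and $\delta=2^{-m}$. We identify bit strings with integers. For a literal $\lambda$ and a string $w\in\{0,1\}^{m'}$ that encodes a point $I_w\in[0,1]^n$, define
$$v_\lambda(w)=\lfloor\hat I_w(\lambda)\rfloor_D,\qquad c_\lambda(w)=2^{m'}\min\big(\lfloor2^kv_\lambda(w)\rfloor,\,2^k-1\big)+w .$$
Then $0\le c_\lambda(w)<2^m$, and $w$ consists of the last $m'$ bits of $c_\lambda(w)$. Moreover $|c_\lambda(w)\delta-v_\lambda(w)|\le2^{-k}$. By the choice of $k$,
$$\lceil c_\lambda(w)\delta-2^{-k}\rceil_D=v_\lambda(w)\qquad\text{and}\qquad\lceil1-2^{-k}\rceil_D=1.\tag{1}$$
Call an integer *$\lambda$-good* if it equals $c_\lambda(w)$ for some $w$ such that $I_w$ is a stable model of $\Gamma$.

**Lemma 9.** *For each literal $\lambda$, one can construct in polynomial time a basic program $\mathit{Search}_\lambda$ with atoms $t_\lambda$ and $a_\lambda$ such that:*

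1. *The value of $t_\lambda$ is a bijection from the stable models of $\mathit{Search}_\lambda$ onto $\{c\delta\mid c\text{ is }\lambda\text{-good}\}\cup\{1\}$. If this value is $c_\lambda(w)\delta$, then $a_\lambda$ has the value $v_\lambda(w)$.*
2. *Every stable fixpoint $(L,U)$ of $\mathcal T_{\mathit{Search}_\lambda}$ satisfies $L(a_\lambda)\ge\ell_\lambda$.*

*Proof.* We drop the index $\lambda$ from the atoms. By Lemma 5 we can construct a Boolean circuit $R(c,e)$, with $0\le c<2^m$ and $0\le e<2^r$ for a polynomial $r$, such that $c$ is good iff no $e$ satisfies $R(c,e)$. Let
$$Z=\{c\delta\mid c=0,\dots,2^m\}\ \cup\ \{(c+\tfrac12+2^{-r-2}e)\,\delta\mid R(c,e)\},$$
$$\sigma(\tau)=\max\{z\in Z\mid z\le\tau+\tfrac34\delta\}\qquad(\tau\in[0,1]).$$
A number $\tau$ is fixed by $\sigma$ iff $\tau\in Z$ and $Z$ has no point in $(\tau,\tau+\frac34\delta]$. A point of the second kind is not fixed, because $(c+1)\delta$ follows it within $\delta/2$. A point $c\delta<1$ is fixed iff no $e$ satisfies $R(c,e)$. So the fixpoints of $\sigma$ are $1$ and the numbers $c\delta$ with $c$ good.

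The set $1-Z$ contains $1$, has denominators at most $2^{m+r+2}$, and is decided by a circuit of polynomial size. Let $\mathit{Search}_\lambda$ consist of the rules
$$t\leftarrow{\sim}u,\qquad y\leftarrow{\sim}t\wedge_{\text{Ł}}(1-\tfrac34\delta),\qquad y'\leftarrow t\wedge_{\text{Ł}}(1-2^{-k}),$$
together with $\mathit{Up}_{1-Z}(y,u)$ and $\mathit{Up}_{\mathbb Q_D}(y',a)$, whose auxiliary atoms are disjoint.

Let $S(Y)=\mathit{lfp}(\mathcal T_{\mathit{Search}_\lambda}(\cdot,Y)_1)$. It depends only on $Y(t)$ and $Y(u)$, and Lemma 6 gives
$$S(Y)(t)=1-Y(u),\qquad S(Y)(u)=1-\sigma(Y(t)),\qquad S(Y)(a)=\lceil S(Y)(t)-2^{-k}\rceil_D .$$
A stable fixpoint satisfies $L=S(U)$ and $U=S(L)$. Hence $L(t)=1-U(u)=\sigma(L(t))$. By (1), either $L(t)=L(a)=1$, or $L(t)=c_\lambda(w)\delta$ and $L(a)=v_\lambda(w)$ with $I_w$ stable. In the second case $\hat I_w(\lambda)\ge\ell_\lambda\in\mathbb Q_D$, so $v_\lambda(w)\ge\ell_\lambda$. This proves part 2.

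Taking $L=U$ shows that stable models have the values claimed in part 1. A stable model $I$ satisfies $I(u)=1-I(t)$ and $I=S(I)$, so it is determined by $I(t)$. Conversely, let $\sigma(\tau)=\tau$, and choose $Y$ with $Y(t)=\tau$ and $Y(u)=1-\tau$. Then $S(Y)$ agrees with $Y$ on $t$ and $u$. So $S(S(Y))=S(Y)$, and this is a stable model with value $\tau$ at $t$. □

### 6.5 The Translation

It remains to generate candidates. We use the known device of naming negated subformulas, and check that it preserves all stable fixpoints, exact or not. For a negation $\neg$, let $\neg'$ be the monotone connective $x\mapsto\neg(1-x)$.

**Lemma 10.** *From a nested program $P$ over $[0,1]$, one can construct in polynomial time a normal program $P^\circ$ whose only negation is ${\sim}$. Restriction to $\Pi$ is a $\le_p$-isomorphism from the stable fixpoints of $\mathcal T_{P^\circ}$ onto the fixpoints of $\mathcal R_P$, and it preserves exactness in both directions.*

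*Proof.* Obtain $\varphi^\circ$ from $\varphi$ by replacing each outermost negated subformula $\neg\psi$ with $\neg'({\sim}n_\psi)$, where $n_\psi$ is fresh. The program $P^\circ$ has the rules of $P$ with bodies $\mathcal B^\circ$, and the rule $n_\psi\leftarrow\psi^\circ$ for every subformula $\neg\psi$ occurring in $P$.

Call a pair $(L,U)$ *coherent* if $L(n_\psi)=[\psi]_{L,U,L}$ and $U(n_\psi)=[\psi]_{U,L,U}$ for all $\psi$. If these equations hold for the negated subformulas of $\varphi$, then for all $X$,
$$\widehat{(X,U)}(\varphi^\circ)=[\varphi]_{X,U,L},\qquad\widehat{(X,L)}(\varphi^\circ)=[\varphi]_{X,L,U}.\tag{2}$$
By induction on $\psi$, every fixpoint of $\mathcal T_{P^\circ}$ is therefore coherent.

The atoms $n_\psi$ occur in bodies only under ${\sim}$. So, by (2), for a coherent pair the restriction of $\mathcal T_{P^\circ}^{st}(L,U)$ to $\Pi$ is $\mathcal R_P((L,U)|_\Pi)$. If this equals $(L,U)|_\Pi$, then (2) shows that the atoms $n_\psi$ keep their values as well. Hence the stable fixpoints are precisely the coherent extensions of the fixpoints of $\mathcal R_P$. The coherent extension of a pair is unique, is exact iff the pair is, and depends $\le_p$-monotonically on the pair by Lemma 1. □

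We can now prove the main result.

**Theorem 11.** *Fix a finite family $\mathcal F$ of semilinear connectives on $[0,1]$. From any theory $\Gamma$ over $\mathcal F$ and $\Pi$ with rational constants and weights, one can compute in polynomial time a normal program $P$ with the following properties. Its atoms include $\Pi$ and two further atoms $p^-,p^+$ for each $p\in\Pi$. Write $(L,U)=\mathit{lfp}(\mathcal T_P^{st})$.*

1. *Restriction to $\Pi$ is a bijection from the exact stable fixpoints of $\mathcal T_P$ onto the stable models of $\Gamma$. Each exact stable fixpoint gives $p^-$, $p$ and $p^+$ the same value.*
2. *For every $p\in\Pi$, with $I$ ranging over the stable models of $\Gamma$,*
$$L(p^-)=\inf_II(p),\qquad U(p^+)=\sup_II(p).$$
3. *If $\Gamma$ is a nested program, then $(L,U)|_\Pi$ is its approximate well-founded model.*

*Besides ${\sim}$ and the basic connectives, $P$ uses only monotone connectives and rule arrows of $\Gamma$, and $\neg'$ for the negations $\neg$ of $\Gamma$. If property 3 is not required, $P$ can be taken to be basic.*

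*Proof.* *The generator.* Write $\Gamma=P_0\cup\Delta$, where $P_0$ consists of the nested rules of $\Gamma$ and $\Delta$ of everything else. For the basic variant, take $P_0=\emptyset$ and $\Delta=\Gamma$. Let
$$P_1=P_0\cup\{p\leftarrow{\sim}{\sim}p\mid p\text{ occurs in }\Delta\}.$$
Every stable model $I$ of $\Gamma$ is a stable model of $P_1$. Indeed, $I$ is a model of $P_1$, and any $J\in M_{P_1}(I)$ agrees with $I$ on the atoms of $\Delta$. So $J\in M_{P_0}(I)\cap M_\Delta(I)=\{I\}$.

*The test.* Let $C$ be a sign circuit whose inputs are an interpretation $I$ of $\Pi$ and the values $t_\lambda$ for the $2n$ literals. It computes $w(I)$ by Lemma 8 with $N=2D$. It outputs $0$ if $2^mt_\lambda=c_\lambda(w(I))$ for every $\lambda$, and $1$ otherwise.

*The program.* With all auxiliary atoms chosen fresh, put
$$P=P_1^\circ\ \cup\ \bigcup_\lambda\mathit{Search}_\lambda\ \cup\ \mathit{Test}_C\ \cup\ \{p^-\leftarrow p\vee a_p,\ \ p^+\leftarrow p\wedge{\sim}a_{{\sim}p}\mid p\in\Pi\}.$$
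Each part is constructed in polynomial time and uses only the connectives listed.

*Ad 1.* By Proposition 2 and Theorem 3, the exact stable fixpoints of $\mathcal T_P$ are the stable models of $P$. By splitting and Lemmas 7, 9 and 10, these correspond one-to-one to tuples $(I,(t_\lambda)_\lambda)$ such that

- $I$ is a stable model of $P_1$;
- each $t_\lambda$ is $1$ or $c\delta$ with $c$ $\lambda$-good;
- $t_\lambda=c_\lambda(w(I))\delta$ for every $\lambda$.

The last condition determines all $t_\lambda$ from $I$ and excludes the value $1$. The second condition then says that $I_{w(I)}$ is a stable model of $\Gamma$. Since $I_{w(I)}\equiv_{2D}I$, Lemma 5 shows that this holds iff $I$ is a stable model of $\Gamma$. In that case the first condition is automatic. This proves the bijection.

The relation $\equiv_{2D}$ preserves all comparisons between a literal and a member of $\mathbb Q_D$. So, in the stable model of $P$ that extends $I$, the atom $a_\lambda$ has the value
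$$v_\lambda(w(I))=\lfloor\hat I(\lambda)\rfloor_D\le\hat I(\lambda).$$
Hence both $p^-$ and $p^+$ have the value $I(p)$.

*Ad 2.* By splitting and Lemma 9, $L(a_\lambda)\ge\ell_\lambda$ for all $\lambda$. As $(L,U)$ is a fixpoint of $\mathcal T_P$,
$$L(p^-)\ge L(a_p)\ge\inf_II(p),\qquad U(p^+)\le1-L(a_{{\sim}p})\le1-\ell_{{\sim}p}=\sup_II(p).$$
The well-founded fixpoint is $\le_p$-below every stable fixpoint. With property 1, this gives $L(p^-)\le I(p)\le U(p^+)$ for every stable model $I$ of $\Gamma$, and thus the reverse inequalities.

*Ad 3.* If $\Gamma$ is a nested program, then $P_1=\Gamma$. By splitting and Lemma 10, $(L,U)|_\Pi=\mathit{lfp}(\mathcal R_\Gamma)$. By Theorem 3 this is the approximate well-founded model. □

Property 2 holds even when the infimum or supremum is not attained. Two copies of $p$ are needed in general: without stable models the two bounds are $1$ and $0$, whereas $L\le U$ always holds. Bounds for an arbitrary query formula $\varphi$ are obtained by adding $q\leftarrow{\sim}{\sim}\varphi$ to $\Gamma$, with $q$ fresh.

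No sound bounds can be tighter than those of property 2. Already for normal programs, they can improve on the ultimate approximator [Denecker et al., 2004], which is the most precise approximator of the program's consequence operator.

**Example 3.** Let $\Gamma=\{q\leftarrow{\sim}r,\ r\leftarrow{\sim}q,\ p\leftarrow q,\ p\leftarrow r\}$. Its stable models are $(q,r,p)=(x,1-x,\max(x,1-x))$ for $x\in[0,1]$. The approximate and the ultimate well-founded model both give $p$ the bounds $0$ and $1$. Theorem 11 gives $L(p^-)=\frac12$ and $U(p^+)=1$. ◇

Finally, a fixed finite set of truth values is unlikely to suffice for the target program.

**Proposition 12.** *Let $\mathcal F$ contain the Łukasiewicz and Gödel connectives. Unless $\Sigma_2^{\mathrm P}=\mathrm{NP}$, no polynomial-time translation of theories over $\mathcal F$ into normal programs over a fixed finite lattice, with a fixed finite set of connectives, preserves the existence of stable models.*

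*Proof.* Over a fixed finite lattice, $\mathit{lfp}(\mathcal T_P(\cdot,I)_1)$ is reached in a number of steps linear in the number of atoms. So the existence of a stable model is in NP. For theories over $\mathcal F$ it is $\Sigma_2^{\mathrm P}$-hard [Alviano and Peñaloza, 2015, Theorem 1]. □

Alviano and Peñaloza use the same hardness result to argue that connectives cannot be eliminated from rule heads in polynomial time. This does not conflict with Theorem 11, whose programs use recursion through the arithmetic mean, a connective outside their language.

## 7 Discussion and Conclusion

We have extended the AFT reconstruction of fuzzy logic programming to nested programs over all complete lattices, and characterized the theories that can be reconstructed modularly. For rational semilinear theories over $[0,1]$, the approximator $\mathcal T_P$ itself suffices after a polynomial translation, and its well-founded fixpoint then gives exact bounds on the stable models. This is a statement about expressiveness. It does not give a fast algorithm, since the least fixpoints involved carry out exponentially long searches.

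Three questions remain. First, the product t-norm is covered by Theorems 3 and 4 but not by Theorem 11, whose proof depends on rational representatives. Second, we have not determined whether the arithmetic mean can be removed from the target language. Third, we have not treated the paraconsistent strong negation of Kettmann et al. [2026]; it would be natural to combine their approximator with $\mathcal N_P$.
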